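\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gap-Preserving State Quantization:\\ Optimal Codebook Rates for Abstracted Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommendation agents can compress a $d$-dimensional user embedding into one of $N$ codes and plan with reward and transition networks defined on the codes. Gao et al.\ bound the resulting value loss by the network errors plus a quantization term of order $H^2N^{-1/d}$, where $H=1/(1-\gamma)$. We improve both the exponent and the horizon factor. If the optimal action values are semiconvex in the embedding, as all smooth and all convex ones are, a suitable codebook achieves $H^2N^{-2/(d+1)}$ for arbitrary dynamics and data. If the next-state density ratio is also Lipschitz, the term falls to $HN^{-2/d}$ once $N^{1/d}$ is of order at least $H$. Under a bounded embedding density, every codebook with covering radius of order $N^{-1/d}$ attains this second rate on average over the initial state. The bounds need no margin condition and do not depend on the number of items. We prove them along a scale of smoothness that starts at the Lipschitz hypothesis of Gao et al., and give lower bounds that match in $N$ and $H$ along the whole scale.
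\end{abstract}

\section{Introduction}
Industrial recommender systems have far too many user states to treat one by one. The TADT-CSA model of Gao et al.\ \cite{gao} therefore quantizes a state embedding with a finite codebook, and trains a reward prediction network and a contrastive transition network on the codes. Its main theorem bounds the loss of the abstracted policy $\hat\pi$ by
\begin{equation}\label{eq:gao}
V^*(s)-V^{\hat\pi}(s)\le 2H^2\Big(\varepsilon_r+\kappa_0 I^{\frac{d+2}{2d}}N^{-1/d}+\gamma HN\varepsilon_P\Big).
\end{equation}
Here $\varepsilon_r,\varepsilon_P$ are the prediction errors, $I$ depends on the embedding density, and $\kappa_0$ collects Lipschitz and covering constants. The middle term is proportional to the covering radius of the codebook.

The other guarantees we know for a quantized Markov decision process (MDP) are also first order in the cell diameter \cite{abel,vanroy,saldi,kara,bicer}. Sharper simulation lemmas \cite{jiang,lobel} cannot change this. To see why, draw each state uniformly from the unit ball, let the actions be the basis vectors, and set $r(s,a)=(1+\ip{s}{a})/2$. Every partition into $N$ cells has a cell of diameter at least $N^{-1/d}$. On that cell, both $r(\cdot,a)$ and $Q^*(\cdot,a)$ vary by at least $N^{-1/d}/(2\sqrt d)$ for some $a$. A bound proportional to either variation must therefore have exponent at most $1/d$.

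We show that the policy can converge faster than the model it is computed from. Our analysis follows the \emph{gaps} $V^*-Q^*$, which only have to be preserved up to a constant factor. The paper makes four contributions.
\begin{itemize}
\item We construct a codebook that preserves the gaps of all actions at once. For semiconvex $Q^*$ it gives the quantization term $H^2N^{-2/(d+1)}$ at every state, with no condition on the dynamics or the data.
\item When the next-state density ratio is Lipschitz, we lower the term to $HN^{-2/d}$. This squares the rate in \eqref{eq:gao} and removes a factor $H$.
\item We prove a bound for every codebook. It contains \eqref{eq:gao} as its worst case, and shows that ordinary nearest-neighbor codebooks also reach the squared rate on average.
\item We prove matching lower bounds. They also show that under the Lipschitz hypothesis alone the order $H^2N^{-1/d}$ cannot be improved, so some further structure is necessary.
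\end{itemize}

\section{Problem Formulation}
Consider an MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ of any size, rewards $r(s,a)\in[0,1]$, next-state laws $P_{s,a}$ and discount $\gamma\in(0,1)$. We write $\mu F=\int F\,d\mu$ and normalize total variation distance to lie in $[0,1]$. The letter $C$ denotes an absolute constant that may change between occurrences. The gap of an action is
\[
A(s,a)=V^*(s)-Q^*(s,a)\ge0 .
\]
An abstraction has the following components.
\begin{itemize}
\item \textbf{Embedding:} a Borel map $e$ from $\mathcal S$ to the closed Euclidean unit ball $\Ball\subset\mathbb R^d$.
\item \textbf{Quantizer:} a Borel map $f$ from $\mathcal S$ onto a set $\mathcal C$ of at most $N$ codes. Its fibers are the \emph{cells}, whose diameters are measured in the embedding. Functions of the code are also regarded as functions of the state.
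\item \textbf{Weights:} a probability measure $w_c$ on each cell $c$. The weights define $\bar r(c,a)=\int r(s,a)\,w_c(ds)$ and $\bar P_{c,a}=\int P_{s,a}\,w_c(ds)$. We write $\bar P_{c,a}(c')$ for the mass of cell $c'$.
\item \textbf{Networks:} rewards $\hat r(c,a)\in[0,1]$ and probability vectors $\hat P_{c,a}$ on $\mathcal C$, with errors
\[
\varepsilon_r=\max_{c,a}|\hat r(c,a)-\bar r(c,a)|,\qquad
\varepsilon_P=\max_{c,a,c'}\big(\hat P_{c,a}(c')-\bar P_{c,a}(c')\big).
\]
We abbreviate $\Err=2\varepsilon_r+\gamma HN\varepsilon_P$.
\item \textbf{Abstracted policy:} any deterministic optimal policy $\hat\pi$ of $(\mathcal C,\mathcal A,\hat P,\hat r,\gamma)$, executed in the true MDP. Its loss is $L(s)=V^*(s)-V^{\hat\pi}(s)$.
\end{itemize}
Gao et al.\ measure the errors against individual states. Averaging over a cell shows that our errors are at most theirs, since a cell has at least the mass of any one of its states. Our upper bounds therefore hold with their definitions too. Our errors vanish when the networks fit the cell averages exactly.

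\begin{assumption}[Smoothness of order $\beta$]\label{as:1}
Let $\beta\in[1,2]$ and $\kappa>0$. There are vectors $q(s,a)$ of norm at most $\kappa$ such that, for all $s,s',a$ and $u=e(s')-e(s)$,
\[
|Q^*(s',a)-Q^*(s,a)|\le\kappa|u|,\qquad
Q^*(s',a)\ge Q^*(s,a)+\ip{q(s,a)}{u}-\kappa|u|^\beta .
\]
\end{assumption}
For $\beta=1$ take $q=0$. The assumption is then just the Lipschitz condition on action values used in the proof of \eqref{eq:gao}. The case $\beta=2$ is semiconvexity. It holds whenever $Q^*(\cdot,a)$ is Lipschitz and convex in the embedding. It also holds, with $\kappa=O(H)$, whenever $r(s,a)$ and $P_{s,a}$ are functions of $e(s)$ with two bounded derivatives (in total variation for $P$), because $Q^*=r+\gamma PV^*$. The function $V^*$ may have kinks, and actions may be tied or nearly tied anywhere.

Some of our results use a second condition, on the density ratio that a contrastive critic estimates.

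\begin{assumption}[Lipschitz density ratio]\label{as:2}
There is a data distribution $p$ on $\mathcal S$ such that $P_{s,a}(ds')=k_{s,a}(e(s'))\,p(ds')$, where every $k_{s,a}$ is $B$-Lipschitz. The weights are $w_c=p(\cdot\mid f=c)$, chosen arbitrarily on cells of mass zero.
\end{assumption}
The ratios may vanish on large sets, so this does not require the process to mix.

\section{Method}
We first describe the codebook and then state the guarantees.

\subsection{Gap-Preserving State Quantization}
Suppose $\beta=2$. Adding a common quadratic to all action values makes them convex and leaves the gaps unchanged. Let $\Psi$ be their maximum. We re-encode an embedding $x$ as
\[
T(x)=x+b(x),
\]
where $b(x)$ is the centroid of the approximate subgradients of $\Psi$ at $x$. We then apply nearest-neighbor quantization to $T(x)$ and split each cell into a number of pieces that depends only on $d$. The map $T$ stretches the regions where the best action changes quickly, but its image is still a bounded subset of $\mathbb R^d$. With $n^d$ cells, any two states in one cell satisfy
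\[
A(s,a)\le 2A(s',a)+Cd^2\kappa n^{-2}\qquad\text{for every action }a .
\]
An action that is good on average over a cell is thus good throughout the cell, whatever the weights. For arbitrary dynamics we also slice each cell along level sets of $V^*$.

\subsection{Theoretical Analysis}
All proofs are in the Appendix. Our main result is the following.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:1} hold and let $N\ge1$.

(a) There is a quantizer with at most $N$ codes, depending on $s$ only through $e(s)$, such that for all weights, all networks and all states $s$,
\[
V^*(s)-V^{\hat\pi}(s)\le 2H^2\Big(\Err+Cd^2\kappa\,N^{-\frac{\beta}{d+\beta-1}}\Big).
\]

(b) There is such a quantizer for which, under Assumption~\ref{as:2}, for all networks and all states $s$,
\[
V^*(s)-V^{\hat\pi}(s)\le 4H\big(1+CBHN^{-1/d}\big)\Big(\Err+C(d^2+B)\kappa\,N^{-\frac{\beta}{d}}\Big).
\]
\end{theorem}

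The exponent in (a) exceeds $1/d$ whenever $\beta>1$ and $d>1$. The factor $1+CBHN^{-1/d}$ in (b) is bounded once $N^{1/d}\ge BH$. Up to constants, this is the whole range in which \eqref{eq:gao} is below the trivial bound $H$.

As an example, take the belief MDP of any partially observed problem with $m\ge2$ hidden states. Its action values are suprema of linear functions with coefficients in $[0,H]$. Assumption~\ref{as:1} therefore holds automatically, with $d=m-1$, $\beta=2$ and $\kappa=\sqrt m\,H$. Part (a) gives the rate $N^{-2/m}$, while bounds proportional to the cell diameter give $N^{-1/(m-1)}$.

The codebooks of Theorem~\ref{th:main} are built from $Q^*$. To treat a codebook that is given to us, let $\mu^w=\sum_c\mu(f^{-1}(c))\,w_c$ be the law obtained from $\mu$ by resampling the state within its cell. Define
\[
\eta(\mu)=\TV(\mu,\mu^w),\qquad \eta=\sup_{s,a}\eta(P_{s,a}),\qquad
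\tau=\sup_{a,\ f(s)=f(s')}\TV\big(P_{s,a}\circ f^{-1},P_{s',a}\circ f^{-1}\big).
\]
Thus $\eta$ measures how far arrivals in a cell differ from its weights, and $\tau$ measures how far departures from a cell differ from one another. Both lie in $[0,1]$, so
\begin{equation}\label{eq:K}
K:=1+\gamma\tau+\gamma^2H\eta\tau\ \le\ \min\{H,\ 2+H\eta\}.
\end{equation}

\begin{theorem}\label{th:any}
Let Assumption~\ref{as:1} hold, and let $f$ be any quantizer whose cells have diameter at most $h$.

(a) For all weights, networks and states, $L(s)\le KH(\Err+5\kappa h)$.

(b) Suppose also that $0<h\le1$ and Assumption~\ref{as:2} holds. Suppose that under $p$ the embedding has a density bounded above by a compactly supported function of total variation at most $D$. Then $K\le2+BHh/2$, and for all $s$,
\[
L(s)\le 4\kappa h+KH\Big(\Err+C(1+B)(1+D)\kappa h^\beta\Big).
\]
The average loss $\int L\,dp$ satisfies the same bound without the term $4\kappa h$.
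\end{theorem}

The codebook in \cite{gao} has $h$ proportional to $I^{\frac{d+2}{2d}}N^{-1/d}$. Since $K\le H$, part (a) gives \eqref{eq:gao}, with half the transition term and a numerical factor absorbed in $\kappa_0$. For $\beta=2$, part (b) shows that the same codebook has average quantization loss proportional to the square, $I^{\frac{d+2}{d}}N^{-2/d}$. The density condition asks only for boundedness: a density at most $M$ times the uniform density on $\Ball$ has $D\le Md$.

\section{Evaluation}
We evaluate the bounds against worst-case instances.

\subsection{Lower Bounds}
\begin{theorem}\label{th:lower}
Let $d,N\ge1$, $\beta\in[1,2]$ and $\gamma\in[1/2,1)$.

(a) There is a finite MDP satisfying Assumption~\ref{as:1} with $\kappa=1$ such that every quantizer with at most $N$ codes admits weights for which, with exact networks,
\[
\max_s L(s)\ge 2^{-16}\min\Big\{H,\ d^{-1}H^2N^{-\frac{\beta}{d+\beta-1}}\Big\}.
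\]

(b) There is an MDP satisfying Assumption~\ref{as:1} with $\kappa=1$, in which every $P_{s,a}$ equals the uniform law $p$ on $\mathcal S=\Ball$, with the following property. Every policy that observes states only through a quantizer with at most $N$ codes has $p$-average loss at least $HN^{-\beta/d}/128$. The policy may be randomized and history dependent.
\end{theorem}
The instance in (b) has density ratio $1$, so Assumption~\ref{as:2} applies to it with any $B$. Since memory is allowed, (b) also applies to a Decision Transformer that reads the states through their codes. In both parts the number of actions grows with $N$.

\subsection{Comparison of Rates}
Table~\ref{tab} combines Theorems~\ref{th:main} and~\ref{th:lower}. Each entry in its last three rows is the order of the worst-case loss of the best codebook, up to factors polynomial in $d$ and $B$.

\begin{table}[ht]
\centering
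\begin{tabular}{lcc}
\toprule
 & Arbitrary dynamics and weights & Assumption~\ref{as:2}, $N\ge(BH)^d$\\
\midrule
Bound \eqref{eq:gao} & $H^2N^{-1/d}$ & $H^2N^{-1/d}$\\
\midrule
Lipschitz, $\beta=1$ & $H^2N^{-1/d}$ & $HN^{-1/d}$\\
$1<\beta<2$ & $H^2N^{-\beta/(d+\beta-1)}$ & $HN^{-\beta/d}$\\
Semiconvex, $\beta=2$ & $H^2N^{-2/(d+1)}$ & $HN^{-2/d}$\\
\bottomrule
\end{tabular}
\caption{Loss with exact networks, $\kappa=1$ and $\gamma\ge1/2$. Entries are capped at $H$.}
\label{tab}
\end{table}

\section{Related Work}
\subsection{State Abstraction}
Losses of order $H^2$ times the variation of the optimal values within a cell go back to Tsitsiklis and Van Roy \cite{tvr}; see also \cite{abel,libertsekas}. Van Roy \cite{vanroy} saves a factor $H$ by using invariant distributions of suitable policies as weights. Our weights are arbitrary or come from the data. Bounds in terms of statewise model errors \cite{jiang,gelada,ais,lobel} already have better horizon factors than \eqref{eq:gao} and need no separate quantization term. However, their errors include the first-order variation exhibited in the Introduction. The conditions $\tau=0$ and $\eta=0$ are closely related to the forward and backward abstractions of \cite{misra,hao}.

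\subsection{Quantization Rates}
The closest work is that of Saldi, Y\"uksel and Linder \cite{saldi}. They obtain the rate $N^{-1/d}$ for the same cell-averaged model and prove it optimal for a class of Lipschitz problems. Later work refines this first-order analysis, including the choice of quantizer \cite{kara,bicer}.

Faster rates are known in other settings. They hold for piecewise affine interpolation under strong concavity \cite{santos} and for greedy policies under a margin condition \cite{farahmand}. The exponent $2/d$ is classical for approximating a convex function by a maximum of affine ones \cite{dudley}, and Gaubert, McEneaney and Qu \cite{gaubert} brought it to max-plus approximation of value functions. Those two results concern representing a function. Here the policy is computed in a piecewise constant model whose values are in general only first-order accurate.

Our map $T$ is a variant of Minty's parametrization \cite{minty} and of Dudley's construction. Its cells play the role of the Macbeath regions in economical cap coverings \cite{arya}. Lemma~\ref{lm:avg} is akin to the integral bound on the oscillation of subgradients in \cite{carlier}.

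\section{Conclusion}
We determined how the loss of an abstracted policy scales with the codebook size and the horizon. For semiconvex action values, the optimal exponent is $2/(d+1)$ with arbitrary dynamics and weights, and $2/d$ with a Lipschitz density ratio. Like \eqref{eq:gao}, our upper bounds concern planning in the abstract model and do not cover the training of a transformer. Theorem~\ref{th:main} is an existence result, and learning its codebook from data remains open. We also leave open the optimal horizon factor under Assumption~\ref{as:2} when $N<(BH)^d$.

\appendix
\section{Appendix}
We use three standard facts.
\begin{itemize}
\item The performance difference identity \cite{kakade}: for every policy $\pi$,
\begin{equation}\label{eq:pd}
V^*(s)-V^\pi(s)=\E^\pi_s\sum_{t\ge0}\gamma^tA(s_t,a_t).
\end{equation}
\item The volume bound: in any norm on $\mathbb R^d$, a subset of a ball of radius $\rho$ has an $\epsilon$-net with at most $(1+2\rho/\epsilon)^d$ points.
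\item The Minkowski--Radon inequality \cite{bf}: if a linear functional maps a convex body in $\mathbb R^d$ onto an interval of length $W$, then the image of the centroid is at distance at least $W/(d+1)$ from both endpoints.
\end{itemize}

\subsection{Proof of Theorem 1}
Let $\osc F=\sup\{F(s)-F(s'):f(s)=f(s')\}$. The measures $\mu$ and $\mu^w$ agree on functions of the code. Subtracting from a bounded $F$ its infimum on each cell therefore gives
\begin{equation}\label{eq:prod}
|\mu F-\mu^wF|\le\eta(\mu)\osc F .
\end{equation}
Under Assumption~\ref{as:2}, the $p$-density of $P_{s,a}^w$ is the cell average of $k_{s,a}\circ e$. Hence
\begin{equation}\label{eq:eta}
\eta\le \tfrac12B\cdot(\text{largest cell diameter}).
\end{equation}

\paragraph{Bounding the averaged gaps.} Define
\[
\bar A(c,a)=w_cA(\cdot,a),\qquad g(c)=\min_a\bar A(c,a),\qquad g_{\max}=\max_cg(c),\qquad G=\sup_{s,a}P_{s,a}\,g,
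\]
\[
\Xi=\Err+2\eta\osc V^*,\qquad R=H(\Xi+\gamma G),\qquad
J(s)=\E_s^{\hat\pi}\sum_{t\ge0}\gamma^t\bar A(f(s_t),a_t).
\]
The expectation defining $J$ is taken in the true MDP.

\begin{lemma}\label{lm:plan}
For every abstraction and every initial law $\mu$,
\[
\mu J\le\mu g+R+\gamma\tau\big(\eta(\mu)+\gamma H\eta\big)(g_{\max}+R).
\]
In particular, $J(s)\le K(g_{\max}+R)\le KH(g_{\max}+\Xi)$ for all $s$.
\end{lemma}
\begin{proof}
Let $\hat V,\hat Q$ be the optimal values of the network model. We use $v(c)=w_cV^*$ as a shaping potential \cite{ng}. Averaging $r=V^*-A-\gamma PV^*$ over $w_c$ gives $\bar r=v-\bar A-\gamma\bar PV^*$. Consequently
\[
v(c)-\hat Q(c,a)=\bar A(c,a)+\xi(c,a)+\gamma\bar P_{c,a}(v-\hat V),
\]
where
\[
\xi=(\bar r-\hat r)+\gamma(\bar P-\hat P)\hat V+\gamma\bar P(V^*-v).
\]
As $(c,a)$ varies, the first term of $\xi$ stays in an interval of length $2\varepsilon_r$. The vector $\bar P_{c,a}-\hat P_{c,a}+\varepsilon_P\mathbf 1$ on $\mathcal C$ is nonnegative with mass at most $N\varepsilon_P$, and $0\le\hat V\le H$. So the second term stays in an interval of length $\gamma HN\varepsilon_P$. Since $P_{s,a}v=P_{s,a}^wV^*$, the third term has absolute value at most $\eta\osc V^*$ by \eqref{eq:prod}. Thus $0\le\xi-\xi_0\le\Xi$, where $\xi_0=\min\xi$.

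The function $U=v-\hat V-H\xi_0$ satisfies
\begin{equation}\label{eq:U}
U(c)=\min_a\big\{\bar A(c,a)+\xi(c,a)-\xi_0+\gamma\bar P_{c,a}U\big\},
\end{equation}
with the minimum attained at $\hat\pi(c)$. This gives $\min U\ge\gamma\min U$, so $U\ge0$. Inserting an action that attains $g(c)$ gives $\max(U-g)\le\Xi+\gamma G+\gamma\max(U-g)$. Hence $0\le U\le g+R$.

Let $F(s)=P_{s,\hat\pi(s)}U$. Since $\hat\pi$ is constant on cells, $\osc F\le\tau(g_{\max}+R)$. By \eqref{eq:U}, $\bar A(c,\hat\pi(c))\le U(c)-\gamma w_cF$. Let $\mu_t$ be the law of $s_t$. Then $\mu_tF=\mu_{t+1}U$, so \eqref{eq:prod} yields
\[
\E\,\bar A(f(s_t),a_t)\le\mu_tU-\gamma\mu_t^wF\le\mu_tU-\gamma\mu_{t+1}U+\gamma\,\eta(\mu_t)\osc F .
\]
For $t\ge1$, $\mu_t$ is a mixture of the laws $P_{s,a}$. The map $\mu\mapsto\mu^w$ is linear, so $\eta(\mu_t)\le\eta$. Multiplying by $\gamma^t$ and summing proves the first claim. The second follows from $\eta(\mu)\le1$, $G\le g_{\max}$ and $1+\gamma H=H$.
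\end{proof}

\paragraph{Reducing to convex action values.}
\begin{lemma}\label{lm:cvx}
Let Assumption~\ref{as:1} hold, let $0<h\le1$, and put $\Lambda=3\kappa h^{\beta-2}$. There are convex $\Lambda$-Lipschitz functions $\phi_a$ on $\mathbb R^d$ such that, with $\Phi=\max_a\phi_a$,
\[
\big|A(s,a)-(\Phi-\phi_a)(e(s))\big|\le\kappa h^\beta\qquad\text{for all }s,a .
\]
\end{lemma}
\begin{proof}
Put $\lambda=\kappa h^{\beta-2}\ge\kappa$ and
\[
\phi_a(x)=\sup_s\big\{Q^*(s,a)+\ip{q(s,a)}{x-e(s)}+\lambda|x|^2-\lambda|x-e(s)|^2\big\}.
\]
Each term is affine in $x$, with slope $q(s,a)+2\lambda e(s)$ of norm at most $\Lambda$. At $x=e(s')$, the choice $s=s'$ and Assumption~\ref{as:1} give
\[
0\le\phi_a(x)-\lambda|x|^2-Q^*(s',a)\le\sup_{t\ge0}(\kappa t^\beta-\lambda t^2)\le\kappa h^\beta ,
\]
because $\kappa t^\beta\le\lambda t^2$ for $t\ge h$. Maximizing over $a$ gives the same two bounds for $\Phi(x)-\lambda|x|^2-V^*(s')$. Subtracting proves the lemma.
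\end{proof}

\paragraph{Constructing the codebook.}
\begin{lemma}\label{lm:cells}
Let Assumption~\ref{as:1} hold. For every real $n\ge1$ there is a Borel partition of $\Ball$ into at most $n^d$ sets of diameter at most $245/n$ with the following property. Whenever $e(s)$ and $e(s')$ lie in the same set,
\begin{equation}\label{eq:gap}
A(s,a)\le2A(s',a)+\zeta\quad\text{for all }a,\qquad\text{where }\zeta=Cd^2\kappa n^{-\beta}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $n<490d$. There is a partition into at most $n^d$ sets of diameter at most $6/n$: use one set if $n<3$, and a $(3/n)$-net otherwise. The gaps are $2\kappa$-Lipschitz, so they vary on each set by at most $12\kappa/n\le Cd\kappa n^{-\beta}$, as required.

Now let $h=490d/n\le1$. Take $\phi_a$ from Lemma~\ref{lm:cvx}, and set $\psi_a(x)=\phi_a(x)/\Lambda+|x|^2/2$ and $\Psi=\max_a\psi_a$. For $x\in\Ball$ define
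\[
\Omega_x=\big\{z:\ \Psi(y)\ge\Psi(x)+\ip{z}{y-x}-h^2\ \text{ for all }y\in\mathbb R^d\big\}.
\]
This set is closed and convex. Since $\Psi$ is $1$-strongly convex, it contains the ball of radius $\sqrt2h$ around each subgradient of $\Psi$ at $x$. Taking $y=x+z/|z|$ shows that its elements satisfy $|z|\le1+\frac32+h^2\le\frac72$. So $\Omega_x$ is a convex body. Let $b(x)$ be its centroid. The set $\{(x,z):z\in\Omega_x\}$ is closed, so $b$ is Borel by Fubini's theorem. The width
\[
W_x(u)=\max_{z,z'\in\Omega_x}\ip{z-z'}{u}
\]
is a norm in $u$ and is at most $7|u|$.

\emph{Step 1: quantizing $T(x)=x+b(x)$.} We have $|T(x)|\le9/2$. Choose an $h$-net of the ball of radius $9/2$ with at most $(10/h)^d$ points. Group the points $x\in\Ball$ by the net point nearest to $T(x)$, breaking ties in a fixed order.

Let $x,y$ be in one group, so that $|T(x)-T(y)|\le2h$. Put $u=x-y$ and $\sigma=\ip{b(x)-b(y)}{u}$. Adding the inequalities that define $\Omega_x$ and $\Omega_y$ gives
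\begin{equation}\label{eq:mono}
\ip{z-z'}{u}\ge-2h^2\qquad(z\in\Omega_x,\ z'\in\Omega_y).
\end{equation}
In particular $\sigma\ge-2h^2$. The quantity $|T(x)-T(y)|^2=|u+b(x)-b(y)|^2$ is at least $4\sigma$ and at least $|u|^2+2\sigma$. Therefore
\begin{equation}\label{eq:sigma}
\sigma\le h^2,\qquad|u|\le3h .
\end{equation}
By the Minkowski--Radon inequality,
\[
\ip{b(x)}{u}\ge\min_{z\in\Omega_x}\ip{z}{u}+\frac{W_x(u)}{d+1},\qquad
\ip{b(y)}{u}\le\max_{z'\in\Omega_y}\ip{z'}{u}-\frac{W_y(u)}{d+1}.
\]
Subtracting, and using \eqref{eq:mono} and \eqref{eq:sigma}, we obtain
\begin{equation}\label{eq:width}
W_x(u)+W_y(u)\le(d+1)(\sigma+2h^2)\le3(d+1)h^2 .
\end{equation}

\emph{Step 2: splitting the groups.} For a group $Y$ define the norm
\[
\|u\|_Y=\max\Big\{\sup_{y\in Y}W_y(u),\ 2(d+1)h|u|\Big\}.
\]
For $x,x',y\in Y$, \eqref{eq:width} gives $W_y(x-x')\le W_y(x-y)+W_y(x'-y)\le6(d+1)h^2$. Together with \eqref{eq:sigma}, this shows that $Y$ has $\|\cdot\|_Y$-diameter at most $6(d+1)h^2$. An $(h^2/2)$-net in this norm splits $Y$ into at most $(24d+25)^d\le(49d)^d$ Borel sets of $\|\cdot\|_Y$-diameter at most $h^2$. In total there are at most $(490d/h)^d=n^d$ sets. Each has Euclidean diameter at most $h/(2d)=245/n$.

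\emph{Step 3: comparing gaps.} Let $x,y$ be in one of these sets and put $u=x-y$. Then $\sigma$, $W_x(u)$ and $W_y(u)$ are all at most $h^2$. Fix $a$ and let $\alpha=\Psi(y)-\psi_a(y)\ge0$. Choose subgradients $z_x\in\partial\Psi(x)$, $z_y\in\partial\Psi(y)$ and $z\in\partial\psi_a(y)$. For all $y'$,
\[
\Psi(y')\ge\psi_a(y')\ge\Psi(y)+\ip{z}{y'-y}-\alpha .
\]
Hence $(1-t)z_y+tz\in\Omega_y$ for $t=h^2/(h^2+\alpha)$. Since also $z_y\in\Omega_y$ and $z_x\in\Omega_x$,
\[
\ip{z_y-z}{u}\le W_y(u)/t\le h^2+\alpha,\qquad
\ip{z_x-z_y}{u}\le\sigma+W_x(u)+W_y(u)\le3h^2 .
\]
Convexity gives $\Psi(x)-\Psi(y)\le\ip{z_x}{u}$ and $\psi_a(x)-\psi_a(y)\ge\ip{z}{u}$. Thus
\[
\Psi(x)-\psi_a(x)\le\alpha+\ip{z_x-z}{u}\le2\alpha+4h^2 .
\]
Multiply by $\Lambda$ and apply Lemma~\ref{lm:cvx} at $x=e(s)$ and $y=e(s')$. The result is $A(s,a)\le2A(s',a)+15\kappa h^\beta$, and $h^\beta\le(490d)^2n^{-\beta}$.
\end{proof}

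\paragraph{Combining the bounds.} Let $f$ be the quantizer induced by Lemma~\ref{lm:cells}, or any refinement of it. Taking $a$ optimal at $s'$ in \eqref{eq:gap} shows that $g_{\max}\le\zeta$. Averaging \eqref{eq:gap} over $s'$ shows that $A(s,a)\le2\bar A(f(s),a)+\zeta$. By \eqref{eq:pd} and Lemma~\ref{lm:plan},
\begin{equation}\label{eq:final}
L(s)\le2J(s)+H\zeta\le2KH\big(\Err+2\eta\osc V^*+2\zeta\big).
\end{equation}

For (a), take $n=N^{1/(d+\beta-1)}$ and $m=\lfloor n^{\beta-1}\rfloor\ge n^{\beta-1}/2$. The function $V^*$ is a $\kappa$-Lipschitz function of $e(s)$. On each cell it therefore takes values in an interval of length $245\kappa/n$. Cut that interval into $m$ equal parts and split the cell accordingly. This leaves at most $n^dm\le N$ cells, with $\osc V^*\le490\kappa n^{-\beta}$. Now use $K\le H$ and $\eta\le1$ in \eqref{eq:final}.

For (b), take $n=N^{1/d}$ and do not refine. Then $\osc V^*\le C\kappa/n$, and $\eta\le CB/n$ by \eqref{eq:eta}. So $\eta\osc V^*\le CB\kappa n^{-\beta}$, and $K\le2+CBH/n$ by \eqref{eq:K}. Substituting in \eqref{eq:final} completes the proof. \qed

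\subsection{Proof of Theorem 2}
On a cell of diameter at most $h$ we have $V^*(s)\le\max_aw_cQ^*(\cdot,a)+\kappa h$, so $g_{\max}\le\kappa h$. Also $\osc V^*\le\kappa h$, and the function $s\mapsto A(s,\hat\pi(s))$ has oscillation at most $2\kappa h$. Apply \eqref{eq:prod} to this function at each time in \eqref{eq:pd}. For every initial law $\mu$ we get
\begin{equation}\label{eq:LJ}
\mu L\le\mu J+2\kappa h\big(\eta(\mu)+\gamma H\eta\big).
\end{equation}
With Lemma~\ref{lm:plan}, this gives $L(s)\le KH(\Err+3\kappa h)+2H\kappa h$. Since $K\ge1$, part (a) follows.

For (b) we show that $g$ is much smaller on average than $\kappa h$.

\begin{lemma}\label{lm:avg}
Under the hypotheses of Theorem~\ref{th:any}(b), $\int g\,dp\le(1+5D)\kappa h^\beta$.
\end{lemma}
\begin{proof}
Take $\phi_a$ and $\Phi$ from Lemma~\ref{lm:cvx}, and put $m_x(u)=\Phi(x+u)+\Phi(x-u)-2\Phi(x)$. This function of $u$ is convex and even and vanishes at $0$. It is therefore nonnegative and nondecreasing along rays. Given $s$, let $x=e(s)$ and choose $a$ with $\phi_a(x)=\Phi(x)$. Then
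\[
\phi_a(x+u)\ge2\phi_a(x)-\phi_a(x-u)\ge2\Phi(x)-\Phi(x-u),
\]
so $(\Phi-\phi_a)(x+u)\le m_x(u)$. Every embedding in the cell of $s$ is within $h$ of $x$. Hence
\[
g(f(s))\le\kappa h^\beta+\sup_{|v|=1}m_x(hv).
\]
Let $Z$ be a standard Gaussian vector and let $t_0=\pi h^2/2$. For a unit vector $v$, apply Jensen's inequality conditionally on $\ip{Z}{v}$, use evenness, and apply Jensen's inequality again:
\[
\E\,m_x(\sqrt{t_0}Z)\ge\E\,m_x\big(\sqrt{t_0}\,|\ip{Z}{v}|\,v\big)\ge m_x(hv).
\]
For $t>0$ the function $\Phi_t(x)=\E\,\Phi(x+\sqrt tZ)$ is smooth, convex and $\Lambda$-Lipschitz. By the heat equation,
\[
\E\,m_x(\sqrt{t_0}Z)=2(\Phi_{t_0}-\Phi)(x)=\int_0^{t_0}\operatorname{div}\nabla\Phi_t(x)\,dt,
\]
and the integrand is nonnegative. Let $\varrho$ be the function that dominates the embedding density. Integration by parts gives $\int\varrho\,\operatorname{div}\nabla\Phi_t\,dx\le D\Lambda$. Therefore
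\[
\int g\,dp\le\kappa h^\beta+t_0D\Lambda=\big(1+\tfrac{3\pi}{2}D\big)\kappa h^\beta .\qedhere
\]
\end{proof}

Each $k_{s,a}\circ e$ has $p$-mean $1$ and varies by at most $2B$, so $G\le(1+2B)\int g\,dp$. By \eqref{eq:eta}, $\eta\le Bh/2$. This gives the stated bound on $K$, and also $\Xi\le\Err+B\kappa h^2$. Since $h^2\le h^\beta$,
\[
R\le H\big(\Err+C(1+B)(1+D)\kappa h^\beta\big),\qquad H\eta\kappa h\le HB\kappa h^\beta .
\]
Apply Lemma~\ref{lm:plan} and \eqref{eq:LJ}, first to a point mass with $K\le2+H\eta$, and then to $p$ with $\eta(p)=0$. We obtain
\[
L(s)\le4\kappa h+3H\eta\kappa h+KR,\qquad
\int L\,dp\le\int g\,dp+3H\eta\kappa h+KR .
\]
Both claims of (b) follow. \qed

\subsection{Proof of Theorem 3}
Both instances use the function $|z|^\beta$, which is $4$-Lipschitz on $|z|\le2$. With $\nabla_z=\beta|z|^{\beta-2}z$ and $\nabla_0=0$, it satisfies
\begin{equation}\label{eq:holder}
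|z+u|^\beta\le|z|^\beta+\ip{\nabla_z}{u}+6|u|^\beta .
\end{equation}
For $0<|u|\le|z|$, this follows from the tangent line bound for the concave function $t^{\beta/2}$ at $t=|z|^2$. For $|u|>|z|$, use $|z+u|^\beta\le4|u|^\beta$ and $|\ip{\nabla_z}{u}|\le2|u|^\beta$.

\paragraph{The instance for part (a).} As in the tightness example of \cite{tvr}, a misjudged value is amplified by a self-loop. We arrange this so that no quantizer can avoid it. Put
\[
\delta=(2N)^{-\frac1{d+\beta-1}},\qquad\ell=\frac1{4\sqrt d},\qquad
\Delta=\min\Big\{\frac1{64},\ \frac{H\delta^\beta}{2^{15}d}\Big\}.
\]
Let $X$ be the set of points of $[0,1]^d$ whose first coordinate is a multiple of $\delta^\beta$ and whose other coordinates are multiples of $\delta$. Then $|X|\ge\delta^{-(d+\beta-1)}=2N$. Let $\nu$ be uniform on $X$, and let $\mathbf u$ be the first basis vector.
\begin{itemize}
\item \textbf{States.} There are three groups: the points $x\in X$, with $e(x)=\ell x$; states $z_0,\dots,z_N$, embedded at $\mathbf u$; and a state $o$, embedded at $-\mathbf u$.
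\item \textbf{Actions.} Each action $a$ has a location $y_a$ and a toll $t_a$. The actions with toll $0$ are $a_x$ at $e(x)$ for each $x\in X$, $a_o$ at $-\mathbf u$, and $a_*$ at $\mathbf u$. The actions $b_0,\dots,b_N$ are located at $\mathbf u$ and have toll $\Delta$.
\item \textbf{Transitions.} From $X$ every action leads to $\nu$. The state $o$ is absorbing. From $z_i$, action $a_*$ leads to $\nu$, action $b_i$ leads to $o$, and every other action stays at $z_i$.
\item \textbf{Rewards.} With $\chi(s)=\ip{e(s)}{\mathbf u}/8$ and $A_0(s,a)=|e(s)-y_a|^\beta/32+t_a$, set
\[
r(s,a)=\tfrac12+\chi(s)-\gamma P_{s,a}\chi-A_0(s,a).
\]
\end{itemize}
Since $|\chi|\le1/8$ and $0\le A_0\le9/64$, the rewards lie in $[0,1]$. Every state has an action with $A_0=0$. The Bellman equation therefore gives $V^*=H/2+\chi$ and $A=A_0$. By \eqref{eq:holder}, Assumption~\ref{as:1} holds with $\kappa=1$.

The embeddings of different groups are at distance at least $3/4$. So an action located in a group other than that of the state has gap at least $9/512>\Delta$. On $X$, the actions $a_x$ have gap at most $4/512$.

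\paragraph{Choosing the weights.} Fix any quantizer. If a cell $c$ meets $X$, call the intersection $X_c$, and let $x^c\in X_c$ have the smallest first coordinate. Let $w_c$ put half of its mass on $x^c$ and spread the other half uniformly over $X_c$. On every other cell let $w_c$ be a point mass, placed at $o$ if the cell contains $o$.

On a cell that meets $X$, the abstract transition does not depend on the action. So $\hat\pi(c)$ minimizes $\bar A(c,\cdot)$, and it equals $a_{y^c}$ for some $y^c\in X$. The next state has law $\nu$, so $\nu\hat V=H\,\E_{x\sim\nu}\,\bar r(c,\hat\pi(c))$, where $c=f(x)$. Consequently
\[
\nu V^*-\nu\hat V=H\,\E_{x\sim\nu}\big[\chi(x)-w_c\chi+\bar A(c,\hat\pi(c))\big]
\ge H\,\E_{x\sim\nu}\Big[\frac{\ell}{16}(x_1-x^c_1)+\frac{\ell^\beta}{64}|x-y^c|^\beta\Big].
\]
In each cell, at most one point of $X$ has both $x_1=x_1^c$ and $|x-y^c|<\delta/2$. At every other point the last bracket is at least $\ell^2\delta^\beta/256$. These points make up at least half of $X$, so
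\begin{equation}\label{eq:bias}
\nu V^*-\nu\hat V\ge\frac{H\delta^\beta}{2^{13}d}\ge4\Delta .
\end{equation}

\paragraph{Finding a trapped state.} We show that under $\hat\pi$ some state loops forever with gap at least $\Delta$. There are three cases.
\begin{enumerate}
\item A cell that meets $X$ contains $o$ or some $z_i$. That state plays an action $a_x$ forever, and we are done.
\item Otherwise the cell of $o$ has all its weight on $o$. It plays $a_o$ and has abstract value $V^*(o)$. If it contains some $z_i$, that state plays $a_o$ forever, and we are done.
\item Otherwise the $N+1$ states $z_i$ share cells only with each other. Some cell $c$ then has its weight on $z_j$ and also contains $z_i$ with $i\ne j$. We have $\hat Q(c,b_j)=V^*(z_j)-\Delta$. By \eqref{eq:bias} and $\gamma\ge1/2$, $\hat Q(c,a_*)\le V^*(z_j)-2\Delta$. Every other action $a$ loops at $z_j$. If it were optimal, then $\hat V(c)=V^*(z_j)-HA(z_j,a)\le V^*(z_j)-2\Delta<\hat Q(c,b_j)$, a contradiction. Hence $\hat\pi(c)=b_j$, and $z_i$ plays $b_j$ forever.
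\end{enumerate}
By \eqref{eq:pd}, $\max_sL(s)\ge H\Delta$. Since $\delta^\beta\ge\frac12N^{-\beta/(d+\beta-1)}$, part (a) follows.

\paragraph{The instance for part (b).} Let $e$ be the identity on $\mathcal S=\Ball$, let $P_{s,a}=p$ be uniform, and put $\rho=N^{-1/d}/2$. Take $\mathcal A\subset\Ball$ to be a finite $(\rho/4)$-net, and set $r(s,a)=1-|s-a|^\beta/8$. Then $Q^*-r$ is constant, so Assumption~\ref{as:1} holds with $\kappa=1$ by \eqref{eq:holder}. Moreover,
\[
A(s,a)\ge\tfrac18\big(|s-a|^\beta-\rho^\beta/4\big).
\]
Start from $s_0\sim p$. Condition on everything before time $t$ and on the internal randomness of the policy. The state $s_t$ is still uniform, while $a_t$ is a function of $f(s_t)$ and takes at most $N$ values. Hence $|s_t-a_t|\le\rho$ with probability at most $N\rho^d\le1/2$. It follows that
\[
\E\,A(s_t,a_t)\ge\rho^\beta/32\ge N^{-\beta/d}/128 .
\]
Summing in \eqref{eq:pd} proves (b). \qed

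\end{document}
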